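# Matrix Sensing over Graphs Is NP-Hard for Every Positive Ω-RIP Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In matrix sensing over graphs (MSoG), a low-rank matrix is measured through mixtures of its entries on the edge set $\Omega$ of a graph. Zhang, Chen and Lavaei proved that the problem is tractable when the graph is random, the matrix is incoherent and the $\Omega$-RIP constant $\delta$ is below $1/16$. In this work, we show that no positive constant suffices on general graphs. For every $\delta>0$, recovering a rank-one matrix from noiseless linear measurements is NP-hard under randomized reductions, although the case $\delta=0$ is easy. Exact recovery remains hard for nearly perfectly incoherent matrices on an Erdős–Rényi graph with $o(n)$ added edges. We complement these results with a polynomial-time algorithm that works on every graph if $\delta=O(R^{-2})$, where $R$ is the dynamic range of the signal. Under a standard complexity assumption, this bound cannot be relaxed to $\exp[-(\log R)^a]$ for any $a<1$.

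## 1 Introduction

Many estimation problems on networks ask for a positive semi-definite matrix $M^*\in\mathbb R^{n\times n}$ of low rank $r$, where the measurements involve only the entries indexed by the edge set $\Omega$ of the network. For linear measurements $y=\mathcal A(M^*_\Omega)$, this leads to the problem

$$\min_{M\in\mathbb R^{n\times n}}\ f(M):=\tfrac12\|\mathcal A(M_\Omega)-y\|_2^2\quad\text{s.t.}\quad M\succeq0,\quad \operatorname{rank}(M)\le r. \tag{1}$$

Motivated by power system state estimation, Zhang, Chen and Lavaei [27] named this problem *matrix sensing over graphs*. They proposed to measure its complexity by the $\Omega$-Restricted Isometry Property ($\Omega$-RIP), which asks $\mathcal A$ to preserve $\|K_\Omega\|_F^2$ up to a factor $1\pm\delta$ for all low-rank $K$. They proved that a regularized factorization of (1) has the strict saddle property when $\delta<1/16$, the matrix $M^*$ is incoherent and the graph is Erdős–Rényi.

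Physical networks are not random graphs, so the natural question is the following. *If $M^*$ can be efficiently completed from $M^*_\Omega$, does a sufficiently small $\Omega$-RIP constant allow it to be efficiently recovered from $\mathcal A(M_\Omega^*)$?* We show that the answer is negative for every algorithm, unless $\mathrm{NP}=\mathrm{RP}$. We first review the two special cases that suggest a positive answer.

### 1.1 Matrix sensing and the RIP condition

On the complete graph, the $\Omega$-RIP condition is the usual RIP condition, and a small absolute constant guarantees recovery by convex optimization [23]. After over-parameterization, any $\delta<1$ suffices if the condition holds at a sufficiently high order [28]; see [21] for recent sharp results.

Certifying the RIP condition for sparse vectors is NP-hard, even approximately [25], but this does not concern recovery when the condition is promised. In model-based compressed sensing, recovery algorithms assume both an RIP condition and an exact or approximate projection oracle for the model [4, 17].

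### 1.2 Matrix completion on non-random graphs

When $\delta=0$, problem (1) is matrix completion. On general graphs, it is NP-hard for $r\ge2$ [12]; see also [15]. Finding the best rank-one fit to *inexact* entries is NP-hard as well [14]. In contrast, an exact rank-one matrix without zero entries can be completed on any connected non-bipartite graph by propagating values along edges. Moreover, adding edges to a random graph cannot destroy exact recovery by nuclear norm minimization [5], since it only shrinks the feasible set.

The negative results closest to ours concern the factorization approach. Cheng and Ge [6] constructed spurious local minima on semi-random graphs. Yalçın, Zhang, Lavaei and Sojoudi [26], who also used an early form of the $\Omega$-RIP condition, constructed exponentially many spurious local minima on deterministic graphs. The instances in both works can be solved in polynomial time by other methods.

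### 1.3 Motivating example: Hidden independent sets

Following [26], let $\Omega$ contain all self-loops, and let $M^*=zz^T$, where $z$ is close to the indicator vector of an independent set. The off-diagonal entries of $M^*_\Omega$ nearly vanish. They show that the large entries of $z$ form an independent set, and the diagonal identifies this set.

If the diagonal is measured only through its sums over cliques, it is easy to encode exact cover problems. However, such measurements miss the difference of two diagonal matrices with the same clique sums, and there is no reason for the $\Omega$-RIP condition to hold. The difficulty is to hide the independent set while nearly preserving the $\Omega$-norm of *every* low-rank matrix.

### 1.4 Problem formulation and contributions

An instance consists of a symmetric set $\Omega\subset[n]\times[n]$, a linear operator $\mathcal A$ on matrices supported on $\Omega$, and a vector $y$. All data are rational. As in weighted least squares, the Euclidean norm on the measurements may carry positive rational weights. The ground truth is always $M^*=zz^T$, where $z$ has no zero entries.

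**Theorem 1** (Informal). *For every $\delta>0$, noiseless rank-one MSoG with $\Omega$-RIP constant $\delta$ is NP-hard under randomized reductions. This remains true if $M^*$ has incoherence $1+o(1)$ and $\Omega$ is an Erdős–Rényi graph with $o(n)$ added edges.*

Thus, combining two easy problems produces an intractable one. The next result identifies a quantity that restores tractability.

**Theorem 2** (Informal). *If $1\le|z_i|\le R$ for all $i$ and $\delta\le1/(4+8R^2)$, then $M^*_\Omega$ can be recovered in polynomial time on every graph. For any $a<1$, this is impossible for $\delta=\exp[-(\log R)^a]$ unless NP has randomized quasi-polynomial algorithms.*

The hardness proof uses classical ideas from probabilistically checkable proofs (PCPs): conflict graphs [13], algebraic encoding and composition [1, 2, 10], power substitution [8], encodings that include derivatives [19], and the collision norm of a constraint system [11]. The $\Omega$-RIP condition forces the encoded proof to be unique in a robust sense, which relates our construction to canonical PCPs [9, 22]. We need a stronger, two-sided property: the consistency checks must form a near-isometry on signed combinations of local assignments. We therefore build the proof system directly. Its two main external ingredients are the Valiant–Vazirani theorem [24] and the low-degree test [3, 16].

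### 1.5 Notation

We write $[n]:=\{1,\dots,n\}$. The matrix $M_\Omega$ agrees with $M$ on $\Omega$ and vanishes elsewhere. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\mathcal A^*$ is the adjoint of $\mathcal A$. The incoherence of $zz^T$ is $\mu=n\|z\|_\infty^2/\|z\|_2^2$. The degree of a polynomial means its total degree. Random choices from finite sets are uniform, and $O(\epsilon)$ denotes a quantity bounded in absolute value by an absolute constant times $\epsilon$.

## 2 Ω-RIP Condition and Thin Vectors

For the quadratic loss in (1), the condition of [27] takes the following form.

**Definition 1** ($\Omega$-RIP Condition [27]). *The operator $\mathcal A$ satisfies the $(\delta,\Omega)$-RIP$_s$ condition if*

$$(1-\delta)\|K_\Omega\|_F^2\le\|\mathcal A(K_\Omega)\|_2^2\le(1+\delta)\|K_\Omega\|_F^2$$

*for all $K\in\mathbb R^{n\times n}$ with $\operatorname{rank}(K)\le s$.*

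For $r=1$, the guarantee in [27] uses $s=2$. As in Remark 1 of that work, the condition is imposed on the realized set $\Omega$.

If a matrix of rank at most $s$ vanishes on the edges of a loopless graph, it has at most $s$ nonzero diagonal entries in each clique. This suggests a vector analogue of low rank.

**Definition 2** (Thin Vector). *Given a loopless graph $H$ with vertex set $\mathcal V$, a vector $x\in\mathbb R^{\mathcal V}$ is **$s$-thin** if its support contains no clique with $s+1$ vertices.*

We call a 3-CNF formula *unambiguous* if it has at most one satisfying assignment. Deciding satisfiability under this promise is NP-hard under randomized reductions with one-sided error [24]. The following proposition, proved in Appendix A, is the core of our reduction.

**Proposition 1.** *Let $s\ge2$ and $\epsilon\in(0,1/2)$. From a 3-CNF formula of size $N$, one can construct a graph $H$ on a set $\mathcal V$, a linear operator $B$ on $\mathbb R^{\mathcal V}$ and a vector $y_0$ with $\|y_0\|_2\ge1$. If the formula is unambiguous, then:*

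1. *Every $s$-thin $x$ satisfies $(1-\epsilon)\|x\|_2^2\le\|Bx\|_2^2\le(1+\epsilon)\|x\|_2^2$;*
2. *If the formula is satisfiable, then $y_0=Bx^*$, where $x^*$ is the indicator vector of an independent set of $H$;*
3. *Otherwise, every $s$-thin $x$ satisfies $|\langle Bx,y_0\rangle|\le\epsilon\|x\|_2\|y_0\|_2$.*

*For fixed $s$ and $\epsilon$, the construction takes time $\operatorname{poly}(N)$. For arbitrary $s$ and $\epsilon$, it can be done in time $(s/\epsilon)^{\operatorname{polylog}(N)}$.*

In particular, an arbitrarily small model-RIP constant cannot replace the projection oracles assumed in [4, 17].

## 3 Theoretical Results

We first establish hardness on general and semi-random graphs, and then study how the dynamic range limits it. The proofs are in Appendices B and C.

### 3.1 General graphs: NP-hardness

**Theorem 3.** *Fix $\delta\in(0,1/3)$ and $s\ge2$. There is a polynomial-time map from unambiguous 3-CNF formulas to instances $(\Omega,\mathcal A,y)$ such that:*

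1. *The graph is connected and has all self-loops, and $\mathcal A$ satisfies the $(\delta,\Omega)$-RIP$_s$ condition;*
2. *If the formula is satisfiable, then $y=\mathcal A(M^*_\Omega)$, where $M^*=zz^T$ and $z\in[1/n,1]^n$;*
3. *Otherwise, $f(K)\ge(1-\delta)f(0)>0$ for all $K$ of rank at most $s$.*

*Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds, on all instances satisfying parts 1 and 2, a matrix $\hat M$ of rank at most $s-1$ with*

$$\|(\hat M-M^*)_\Omega\|_F^2\le(1-3\delta)\|M_\Omega^*\|_F^2. \tag{2}$$

These instances have a unique rank-one solution, and completion from $M^*_\Omega$ is immediate. Nevertheless, by (2), it is hard to do noticeably better than the zero matrix. Since $s$ is arbitrary, assuming the condition at a higher order does not help.

### 3.2 Semi-random graphs

Fix $\beta>0$ and a polynomial-time computable sampling rate $p=p(n)$ such that $(\log n)/n\le p\le n^{-2/3-\beta}$ for large $n$. Let $\Omega_0$ contain each unordered pair independently with probability $p$.

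**Theorem 4.** *Fix $\delta\in(0,1)$ and $s\ge2$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm has the following guarantee for all large $n$.*

*For every positive vector $z\in\mathbb R^n$ with $\mu\le2$ and every symmetric set $\Omega_1$ with $|\Omega_1|\le n$, it holds with probability at least $2/3$ over $\Omega_0$ that the algorithm recovers $zz^T$ exactly from every noiseless instance on $\Omega=\Omega_0\cup\Omega_1$ satisfying the $(\delta,\Omega)$-RIP$_s$ condition.*

*The hard instances have $\mu=1+o(1)$ and $|\Omega_1|=O(n^{2/3})$.*

Both $z$ and $\Omega_1$ are fixed before the random graph is drawn. If $\Omega_1=\emptyset$, $\delta<1/16$ and $np\ge C\log n$ for a large constant $C$, the problem is tractable by [27]. Hence, a vanishing fraction of additional edges turns a problem with a benign landscape into an NP-hard one.

### 3.3 Tightness: The role of the dynamic range

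Hardness persists when $\delta$ tends to zero at an almost polynomial rate.

**Theorem 5.** *Fix $a\in(0,1)$, and let $\delta=\exp[-(\log n)^a]$ and $s=\lceil1/\delta\rceil$. Unless $\mathrm{NP}\subseteq\mathrm{RTIME}(2^{\operatorname{polylog}})$, no randomized quasi-polynomial-time algorithm finds a matrix of rank at most $s-1$ satisfying (2) on all instances that satisfy parts 1 and 2 of Theorem 3.*

We now give an algorithm. Suppose that $1\le|z_i|\le R$ for all $i$, where $R$ is known. Let $\mathcal C$ be the set of pairs $(X,Q)\in\mathbb R^{n\times n}\times\mathbb R^\Omega$ for which there are vectors $a_i,b_i$ such that

$$X_{ij}=\langle a_i,a_j\rangle,\quad\langle a_j,b_j\rangle=1,\quad\|a_j\|_2\le R,\quad\|b_j\|_2\le1,\quad Q_{ij}\le R^4,$$

$$\|a_i-\lambda b_j\|_2^2\le Q_{ij}-2\lambda X_{ij}+\lambda^2,\quad\forall\lambda\in\mathbb R,\ (i,j)\in\Omega. \tag{3}$$

For each edge, (3) is a $2\times2$ linear matrix inequality in $Q$ and the Gram matrix of the vectors. Thus, linear optimization over $\mathcal C$ is a bounded semi-definite program of polynomial size. Starting from $X^0=0$, we iterate

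$$Y^t=X^t_\Omega-\mathcal A^*[\mathcal A(X^t_\Omega)-y],\qquad (X^{t+1},Q^{t+1})\in\arg\min_{(X,Q)\in\mathcal C}\sum_{(i,j)\in\Omega}\big(Q_{ij}-2Y^t_{ij}X_{ij}\big).$$

This is singular value projection [18], with the projection replaced by a moment relaxation in the spirit of [7].

**Theorem 6.** *Let $k\ge1$ be an integer and $\Gamma:=1+2R^2/k$. Suppose that $\Omega$ is arbitrary, $y=\mathcal A(M^*_\Omega)+w$, and $\mathcal A$ satisfies the $(\delta,\Omega)$-RIP$_{2k+1}$ condition with $\delta\le1/(4\Gamma)$. Then*

$$\|(X^t-M^*)_\Omega\|_F\le2^{-t}\|M^*_\Omega\|_F+5\sqrt\Gamma\,\|w\|_2,\quad\forall t\ge0.$$

With $k=1$, the condition is $\delta\le1/(4+8R^2)$ at order $3$. With $k=\lceil2R^2\rceil$, the absolute bound $\delta\le1/8$ suffices. After rescaling, the instances of Theorem 5 satisfy the assumption with $R=n$. Therefore, neither the constant $O(R^{-2})$ in the first case nor the order $O(R^2)$ in the second can be relaxed to $\exp[\mp(\log R)^a]$.

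Earlier guarantees on general graphs, such as [7] for rank-one completion and [20] for synchronization, assume that the entries are observed individually. Theorem 6 allows mixtures of entries and unknown magnitudes.

## 4 Conclusion

We proved that the $\Omega$-RIP condition and the incoherence condition do not determine the complexity of MSoG outside the random graph model, even in the noiseless rank-one case. On general graphs, the admissible constant depends on the dynamic range. At a fixed order $s\ge3$, it lies between $\Theta(R^{-2})$ and $\exp[-(\log R)^a]$ for every $a<1$, under the assumption of Theorem 5. Two questions remain open: whether the threshold is a fixed power of $R$, and whether hardness holds on graphs whose degree is bounded in terms of $\delta$ and $s$.

# Appendix

## A Proof of Proposition 1

Throughout, $q$ is a prime and $\mathbb F=\mathbb F_q$. We repeatedly use the Schwartz–Zippel bound: a nonzero polynomial of degree at most $d$ vanishes on at most a $d/q$ fraction of its inputs. For a scalar- or vector-valued function $\Xi$ on a finite set, we write $\|\Xi\|^2:=\mathbb E\|\Xi(\cdot)\|_2^2$. The standard basis of $\mathbb R^{\mathbb F}$ is $(\mathbf e_a)_{a\in\mathbb F}$.

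### A.1 Encoding solutions by polynomials

We first encode each solution of a quadratic system by exactly one polynomial.

**Lemma 1.** *Let $h\ge2$, $l\ge1$ and $m=4l$. There is an integer $d=\Theta(l^2h)$ such that the following holds for every prime $q>d$. Let $\mathcal Q$ be a system of at most $h^{2l}$ equations of degree at most two over $\mathbb F$ in unknowns $w_\alpha$, where $\alpha\in\{0,\dots,h-1\}^l$. Define*

$$A_w(X):=\sum_\alpha w_\alpha X_1^{\alpha_1}\cdots X_l^{\alpha_l},\qquad X=(X_1,\dots,X_m).$$

*In time $\operatorname{poly}(h^l,\log q)$, one can compute $O(d)$ **tests** for polynomials $F(\rho,X)=\sum_{c=0}^d\rho^cF_c(X)$ of degree at most $d$. Each test is an identity in $\mathbb F[X,Y]$ of the form*

$$T\big(X,Y,(F_c)_c,(\partial_YF_c)_c\big)=0,\qquad\partial_Y:=\sum_{j=1}^mY_j\partial_{X_j},$$

*where $T$ has degree at most $d$ in $(X,Y)$ and at most two in its other arguments. Call $F$ a **codeword** if it passes all tests. Then $F\mapsto F_0$ is a bijection from the codewords to $\{A_w: w\text{ solves }\mathcal Q\}$.*

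*Proof.* We describe a straight-line program with an input polynomial $G_0$ of degree at most $d$. Each later gate is a fixed polynomial, a sum or product of two earlier gates, or a partial derivative of an earlier gate. Some gates are required to vanish. Split $X=(X',X'',X''')$ into blocks of sizes $l$, $l$ and $2l$.

First, require $\partial_{X_j}^hG_0=0$ for $j\le l$ and $\partial_{X_j}G_0=0$ for $j>l$. Since $d<q$, this says exactly that $G_0=A_w(X')$ for some $w$.

Second, compute $A_w(X'')$ by applying the operators

$$\sum_{i=0}^{h-1}\frac{(X_j''-X_j')^i}{i!}\,\partial_{X_j'}^i,\qquad j=1,\dots,l.$$

By Taylor's formula, the $j$-th operator substitutes $X_j''$ for $X_j'$.

Third, index the equations by $\iota\in\{0,\dots,h-1\}^{2l}$ and write them as

$$Q_\iota(w):=\sum_{\alpha,\alpha'}Q_{\iota\alpha\alpha'}w_\alpha w_{\alpha'}+\sum_\alpha Q_{\iota\alpha}w_\alpha+Q_\iota^0=0.$$

With $\mathbf h=(h-1,\dots,h-1)$, define the fixed polynomials

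$$\Phi_2=\sum Q_{\iota\alpha\alpha'}(X')^{\mathbf h-\alpha}(X'')^{\mathbf h-\alpha'}(X''')^\iota,\qquad\Phi_1=\sum Q_{\iota\alpha}(X')^{\mathbf h-\alpha}(X'')^{\mathbf h}(X''')^\iota,$$

and $\Phi_0=\sum Q_\iota^0(X')^{\mathbf h}(X'')^{\mathbf h}(X''')^\iota$. Compute

$$A_w(X')A_w(X'')\Phi_2+A_w(X')\Phi_1+\Phi_0.$$

Its coefficient at $(X')^{\mathbf h}(X'')^{\mathbf h}(X''')^\iota$ is $Q_\iota(w)$. Apply $X_j\partial_{X_j}-e$ for every $j\le2l$ and every $e\in\{0,\dots,2h-2\}\setminus\{h-1\}$. This multiplies these coefficients by a nonzero constant and removes all other monomials. Require the result to vanish.

The program has $O(lh)$ gates, and its requirements hold exactly when $G_0=A_w$ for a solution $w$. In that case, all gates have degree $O(lh)$.

Assign one component $F_c$ to each gate and one to each first partial derivative of each gate, with $F_0$ assigned to $G_0$. This uses $O(l^2h)$ components, so a suitable $d=\Theta(l^2h)$ accommodates all of them. The tests are as follows:

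- Unused components vanish.
- For each gate component $F_c$ with derivative components $F_{c_1},\dots,F_{c_m}$, it holds that $\partial_YF_c=\sum_jY_jF_{c_j}$.
- All gate relations and vanishing requirements hold, with derivatives replaced by the assigned components.

These tests have the stated form. They force $F$ to list the gates, and their derivatives, of a successful run on the input $F_0$. Hence, $F_0$ determines $F$, and every solution gives a codeword. $\square$

### A.2 Local views

Fix the data of Lemma 1, an integer $t\ge0$ and, if $t>0$, a map $\pi$ from a finite set $I^\circ$ to $\mathbb F^m$. We use the following terms.

- A **view** is a tuple $v=(u_1,u_2,\omega_1,\dots,\omega_t)\in(\mathbb F^m)^2\times(I^\circ)^t$. It defines the map
$$\psi_v(\sigma):=\sigma_1u_1+\sigma_2u_2+\sum_{j=1}^t\sigma_{2+j}\pi(\omega_j),\qquad\sigma\in\mathbb F^{t+2}.$$
- A **slot** is a pair $i=(\rho,\sigma)\in\mathbb F^{t+3}$ with $(\sigma_1,\sigma_2)\ne0$. A **site** is a point of $\mathbb F^{m+1}$. The view $v$ maps the slot $i$ to the site $v(i):=(\rho,\psi_v(\sigma))$.
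- A **label** of $v$ is a polynomial $g=\sum_c\rho^cg_c(\sigma)$ of degree at most $d$ such that, for every test $T$,
$$T\big(\psi_v(\sigma),u_2,(g_c)_c,(\partial_{\sigma_2}g_c)_c\big)=0\quad\text{in }\mathbb F[\sigma].$$

Write $F_v(\rho,\sigma):=F(\rho,\psi_v(\sigma))$. By the chain rule, $F_v$ is a label whenever $F$ is a codeword. With $\theta:=3d/q$, the Schwartz–Zippel bound gives the following facts for polynomials of degree at most $d$.

**(F1)** Distinct polynomials agree on at most a $\theta$ fraction of the slots, or of the sites.

**(F2)** If $F\ne F'$, then $\mathbb P_v(F_v=F'_v)\le\theta$. If $F$ is not a codeword, then $\mathbb P_v(F_v\text{ is a label})\le\theta$.

For (F2), evaluate at $\sigma=(1,0,\dots,0)$. We also need a sampling fact. Call two slots *generic* if their $(\sigma_1,\sigma_2)$-parts are linearly independent.

**(F3)** Two random slots are generic with probability $q/(q+1)$. Conditioned on this event, a random view maps them to independent uniform sites. Conditioned on its complement, each of the two sites is still uniform.

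We use the low-degree test in the following form.

**Low-degree test** ([16, Theorem 1.5]). *There is an absolute constant $c_0>0$ with the following property. Let $\nu>(d/q)^{c_0}$ and $\phi:\mathbb F^{m+1}\to\mathbb F$, and assign to every line a univariate polynomial of degree at most $d$. If the assigned polynomial agrees with $\phi$ at a random point of a random line with probability at least $3\nu$, then some polynomial of degree at most $d$ agrees with $\phi$ on at least a $2\nu$ fraction of $\mathbb F^{m+1}$.*

Suppose that every site $\xi$ carries a list $\mathcal L(\xi)\subset\mathbb F$ of size at most $s$. A label $g$ of $v$ is **$\gamma$-popular** if $g(i)\in\mathcal L(v(i))$ for at least a $\gamma$ fraction of the slots $i$. Given $\gamma,\epsilon\in(0,1)$, define

$$k:=\frac{2s}\gamma,\qquad\eta:=\frac{\epsilon^2}k,\qquad\nu:=\frac{\eta\gamma}{16s^2},\qquad J=J(s,\gamma,\epsilon):=\frac{2s}\nu.$$

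Note that $J$ does not depend on $t$. In the next two lemmas, we assume that $q\ge dJ^{C_1}$ for a sufficiently large absolute constant $C_1$.

**Lemma 2.** *Every view has at most $k$ labels that are $\gamma$-popular. Moreover, there is a set $\mathcal F$ of at most $J$ codewords such that all but an $\eta$ fraction of the views are **good**: the labels $F_v$, $F\in\mathcal F$, are distinct and include every $\gamma$-popular label of $v$.*

*Proof.* Suppose that a view has $k'=\lfloor k\rfloor+1$ popular labels. At a slot where their values are distinct, at most $s$ of them lie in the list. By (F1),

$$2s<k'\gamma\le s+(k')^3\theta,$$

which is impossible for our choice of $q$.

For the second claim, choose functions $\phi_1,\dots,\phi_s$ with $\mathcal L(\xi)\subset\{\phi_1(\xi),\dots,\phi_s(\xi)\}$. Fix one of them, say $\phi$. Let $\mathcal P$ be the set of polynomials of degree at most $d$ that agree with $\phi$ on at least a $\nu$ fraction of the sites. The same counting argument gives $|\mathcal P|\le2/\nu$.

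Define $\phi'(\rho,X):=\rho^{d+1}$ at sites where $\phi$ agrees with a member of $\mathcal P$, and $\phi':=\phi$ elsewhere. Every polynomial of degree at most $d$ has agreement at most $\nu+(d+1)/q<2\nu$ with $\phi'$. By the low-degree test, the best-fitting polynomial on a random line has expected agreement less than $3\nu$ with $\phi'$.

Call $v$ *exceptional* if it has a label $g^v\notin\{P_v:P\in\mathcal P\}$ that agrees with $\phi\circ v$ on at least a $\gamma/s$ fraction of the slots. By (F1), the agreement of $g^v$ with $\phi'\circ v$ is at least

$$\gamma/s-2\theta/\nu\ge\gamma/(2s).$$

Choose a random view and, independently, the line $\Lambda\subset\mathbb F^{t+3}$ through a random generic pair of slots. All points of $\Lambda$ are slots, and a random point of $\Lambda$ is a uniform slot by symmetry. By (F3), except with probability $q^{-m-1}$, the view maps $\Lambda$ affinely and bijectively onto a uniformly random line. If $v$ is exceptional, then $g^v$ induces a polynomial of degree at most $d$ on that line. Therefore,

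$$\mathbb P(v\text{ is exceptional})\cdot\frac\gamma{2s}\le3\nu+\frac1q\le4\nu,$$

so at most an $\eta/(2s)$ fraction of the views are exceptional.

Every popular label has agreement at least $\gamma/s$ with one of the functions $\phi_j\circ v$. Hence, outside an $\eta/2$ fraction of the views, all popular labels are restrictions of polynomials in the union of the $s$ sets $\mathcal P$. This union has at most $J$ members. Let $\mathcal F$ consist of its codewords. By (F2), outside a further $J^2\theta\le\eta/2$ fraction of the views, their restrictions are distinct and no other member restricts to a label. $\square$

Now let $x=(x_v)_v$, where $x_v$ is a real vector indexed by the labels of $v$. Define

$$\Pi x(v,i):=\sum_gx_v(g)\,\mathbf e_{g(i)},\qquad\mathsf mx:=\mathbb E_v\sum_gx_v(g).$$

For a function $\Xi$ of a view and a slot, let

$$\overline\Xi(\xi):=\mathbb E[\Xi(v,i)\mid v(i)=\xi],\qquad\Xi^\perp(v,i):=\Xi(v,i)-\overline\Xi(v(i)).$$

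Then $\|\Xi^\perp\|^2=\|\Xi\|^2-\|\overline\Xi\|^2$. If $t>0$, let $g[j]$ be the value of $g$ at $\rho=0$ with $\sigma$ equal to the $(2+j)$-th unit vector. Thus, $F_v[j]=F_0(\pi(\omega_j))$. With $j$ random in $[t]$, define

$$\mathsf Ex(\omega):=\mathbb E_{v,j}\Big[\sum_gx_v(g)\,\mathbf e_{g[j]}\ \Big|\ \omega_j=\omega\Big],\qquad\omega\in I^\circ.$$

The next lemma shows that $(\Pi x)^\perp$ captures the whole norm of $x$, except for the part carried by codewords. The operators $\mathsf m$ and $\mathsf E$ read that part.

**Lemma 3.** *Suppose that $x$ is supported on $\gamma$-popular labels. There is a vector $c\in\mathbb R^{\mathcal F}$ with $\|c\|_2\le\|x\|$ such that*

$$c_F^2\le\|x\|^2\,\mathbb P_v[x_v(F_v)\ne0],\quad\forall F\in\mathcal F, \tag{4}$$

$$\|(\Pi x)^\perp\|^2=\|x\|^2-\|c\|_2^2+O(\epsilon)\|x\|^2, \tag{5}$$

$$\Big|\mathsf mx-\sum_Fc_F\Big|\le\epsilon\|x\|. \tag{6}$$

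*If $t\ge J/\epsilon^2$, it also holds that*

$$\Big\|\mathsf Ex-\sum_Fc_F\,\mathbf e_{F_0(\pi(\cdot))}\Big\|\le3\epsilon\|x\|. \tag{7}$$

*Proof.* Define

$$a_F(v):=x_v(F_v)\mathbf 1\{v\text{ is good}\},\qquad a_0(v):=\|x_v\|_2\mathbf 1\{v\text{ is not good}\},\qquad c_F:=\mathbb Ea_F.$$

By Lemma 2, $\sum_F\|a_F\|^2+\|a_0\|^2=\|x\|^2$. The Cauchy–Schwarz inequality gives $\|c\|_2\le\|x\|$, the bound (4), and $\mathbb Ea_0\le\sqrt\eta\|x\|$. Each $x_v$ has at most $k$ nonzero entries, so $\|x_v\|_1\le\sqrt k\|x_v\|_2$. Hence, the left side of (6) is at most $\sqrt{k\eta}\|x\|=\epsilon\|x\|$.

For a mean-zero function $\phi$ on the sites, (F3) implies

$$\mathbb E_v\big[\mathbb E_i\phi(v(i))\big]^2\le\|\phi\|^2/(q+1).$$

Taking adjoints, every real function $a$ on the views satisfies

$$\|\overline a-\mathbb Ea\|\le\lambda\|a\|,\qquad\lambda:=\epsilon/\sqrt J. \tag{8}$$

At a site $\xi$, the good views contribute $\sum_F\overline{a_F}(\xi)\mathbf e_{F(\xi)}$ to $\overline{\Pi x}(\xi)$. The other views contribute a vector of norm at most $\sqrt k\,\overline{a_0}(\xi)$. Since $k\le J$, it follows that

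$$\Big\|\overline{\Pi x}-\sum_Fc_F\mathbf e_{F(\cdot)}\Big\|\le\lambda\sum_F\|a_F\|+\sqrt k\big(\mathbb Ea_0+\lambda\|a_0\|\big)\le3\epsilon\|x\|. \tag{9}$$

Expanding the squares and using (F1), we obtain

$$\big|\|\Pi x\|^2-\|x\|^2\big|\le k\theta\|x\|^2,\qquad\Big|\Big\|\sum_Fc_F\mathbf e_{F(\cdot)}\Big\|^2-\|c\|_2^2\Big|\le J\theta\|c\|_2^2.$$

Together with (9) and $J\theta\le\epsilon$, this proves (5).

Finally, a mean-zero function $\phi$ on $I^\circ$ satisfies $\mathbb E_v[\mathbb E_j\phi(\omega_j)]^2=\|\phi\|^2/t$. For $t\ge J/\epsilon^2$, the bound (8) therefore also holds when we condition on $\omega_j$ instead of $v(i)$. Since $F_v[j]$ depends only on $\omega_j$, the calculation in (9) gives (7). $\square$

### A.3 The construction

*Proof of Proposition 1.* It suffices to obtain errors $O(\epsilon)$ and then rescale $\epsilon$.

We convert the formula into a quadratic system $\mathcal Q$ with the same number of solutions. Each variable satisfies $w^2=w$. A clause with literals $\ell_1,\ell_2,\ell_3$ receives a new unknown $u$ and the equations $u=(1-\ell_1)(1-\ell_2)$ and $u(1-\ell_3)=0$. Increasing $N$ by a constant factor, we may assume that there are at most $N$ unknowns and at most $N$ equations.

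Set $h=\lceil\log_2N\rceil$ and $l=\lceil\log N/\log h\rceil$, and pad the system with unknowns constrained to be zero. Apply Lemma 1 and Section A.2 with $t=0$. We call the result the *outer system*. It has $d=O(\log^3N)$ and at most one codeword. Define

$$B^{\mathrm o}x:=\big((\Pi x)^\perp,\ \mathsf mx\big).$$

Suppose that $q\ge dJ(s,\gamma,\epsilon)^{C_1}$ and that $x$ is supported on $\gamma$-popular labels for some lists of size at most $s$. Since $|\mathcal F|\le1$, relations (5) and (6) give

$$\|B^{\mathrm o}x\|^2=[1+O(\epsilon)]\|x\|^2,\qquad\text{and}\qquad|\mathsf mx|\le\epsilon\|x\|\ \text{ if the formula is unsatisfiable}. \tag{10}$$

In both cases below, a candidate vertex *asserts* values at certain sites. We discard the candidates that assert two different values at one site, and extend vectors by zero on them. Two remaining vertices are adjacent in $H$ if they assert different values at a common site. Consequently, the support of an $s$-thin vector asserts at most $s$ values at each site. We use these values as the lists.

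**Case I: arbitrary $s$ and $\epsilon$.** Take $\gamma=1/2$ and the least prime $q\ge dJ^{C_1}$. The candidates are the pairs $(v,g)$, where $g$ is a label of $v$. Such a pair asserts the value $g(i)$ at $v(i)$ for every slot $i$. Let $B=B^{\mathrm o}$ and $y_0=(0,1)$.

All labels in the support of a thin vector are popular, so (10) gives parts 1 and 3. If $F$ is a codeword, the pairs $(v,F_v)$ form an independent set. Its indicator satisfies $\Pi x^*(v,i)=\mathbf e_{F(v(i))}$ and $\mathsf mx^*=1$. Hence, $Bx^*=y_0$.

There are $q^{2m}$ views and at most $q^{(d+1)^3}$ labels per view. The running time is $(s/\epsilon)^{\operatorname{polylog}(N)}$.

**Case II: fixed $s$ and $\epsilon$.** The outer labels are too numerous to list in polynomial time, so we encode them a second time. Set

$$J':=J(s,1/2,\epsilon),\qquad t:=\lceil J'/\epsilon^2\rceil,\qquad\gamma:=(\epsilon/J')^2.$$

*The inner systems.* An outer label is a polynomial in three variables. For each outer view $v$, the labels of $v$ are defined by $O(d^3)$ equations of degree at most two in their coefficients.

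Choose $l_0=O(\log d)$ sufficiently large, with $2^{l_0}>d$. Index the coefficients by the $3l_0$ binary digits of their three exponents, and add equations that set coefficients of degree above $d$ to zero. Apply Lemma 1 with parameters $h'=2$ and $l'=3l_0$. The resulting degree bound is $d'=O(\log^2d)$.

Let $I^\circ\subset\mathbb F^3$ be the set of outer slots. For $\omega\in I^\circ$, let $\pi(\omega)$ list the powers with exponents $1,2,\dots,2^{l_0-1}$ of each coordinate of $\omega$, followed by zeros. With $t$ and $\pi$, Section A.2 gives an *inner system* for each $v$. Its codewords $F^{v,g}$ are in bijection with the labels $g$ of $v$, and

$$F_0^{v,g}(\pi(\omega))=g(\omega),\quad\forall\omega\in I^\circ. \tag{11}$$

We choose $q$ to be the least prime that is at least $\max\{d,d'\}J(s,\gamma,\epsilon)^{C_1}$.

*The graph and the operator.* The candidates are the triples $(v,v',g')$, where $v$ is an outer view, $v'$ is a view of its inner system and $g'$ is a label of $v'$. The inner systems have separate copies of their sites. The triple asserts $g'(i)$ at the inner site $v'(i)$ for every inner slot $i$. It also asserts $g'[j]$ at the outer site $v(\omega_j)$ for each $j\in[t]$, where $\omega_j$ is taken from $v'$.

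Let $x_v$ denote the part of $x$ that belongs to the inner system of $v$. Define

$$\Xi(v,\omega):=\mathsf Ex_v(\omega),\qquad Bx:=\Big(\big((\Pi x_v)^\perp\big)_v,\ \Xi^\perp,\ \mathbb E_v\,\mathsf mx_v\Big),\qquad y_0:=(0,0,1).$$

The first block uses the inner systems, while $\Xi^\perp$ is taken in the outer system.

Since $q=O(\log^3N)$, there are $q^{2m}=\operatorname{poly}(N)$ outer views. Each inner system has $q^{O(\log d)}$ views and at most $q^{(d'+1)^{t+3}}$ labels per view. Both numbers are $\exp[\operatorname{poly}(\log\log N)]$, so the construction takes polynomial time.

*Part 2.* Let $F$ be the outer codeword. For every $v$ and $v'$, select the restriction of $F^{v,F_v}$ to $v'$. By (11), every selected vertex asserts the values of $F$ at outer sites. At inner sites, it asserts the values of $F^{v,F_v}$. The selected vertices are therefore retained and independent. For their indicator, the first block of $B$ vanishes, $\Xi(v,\omega)=\mathbf e_{F(v(\omega))}$, and $\mathsf mx_v^*=1$. Hence, $Bx^*=y_0$.

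*Parts 1 and 3.* Let $x$ be $s$-thin. Apply Lemma 3 to each $x_v$, with popularity parameter $1/2$. It gives at most $J'$ coefficients, which we index by the corresponding outer labels and denote by $c_v(g)$. Define

$$\tilde x_v(g):=c_v(g)\,\mathbf 1\{|c_v(g)|>\sqrt\gamma\|x_v\|\}.$$

Then $\|\tilde x\|\le\|x\|$ and $\|c_v-\tilde x_v\|_1\le J'\sqrt\gamma\|x_v\|=\epsilon\|x_v\|$. Relations (5)–(7) and (11) yield

$$\mathbb E_v\|(\Pi x_v)^\perp\|^2=\|x\|^2-\|\tilde x\|^2+O(\epsilon)\|x\|^2,$$

$$\|\Xi-\Pi\tilde x\|\le4\epsilon\|x\|,\qquad|\mathbb E_v\,\mathsf mx_v-\mathsf m\tilde x|\le2\epsilon\|x\|.$$

In particular, the last two blocks of $Bx$ are within $O(\epsilon)\|x\|$ of $B^{\mathrm o}\tilde x$.

Suppose that $\tilde x_v(g)\ne0$. By (4), the support of $x$ contains the restriction of $F^{v,g}$ for more than a $\gamma$ fraction of the inner views. Each such vertex asserts $g(\omega_1)$ at $v(\omega_1)$. Since $\omega_1$ is a uniform outer slot, $g$ is $\gamma$-popular. We can thus apply (10) to $\tilde x$ and obtain

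$$\|Bx\|^2=\|x\|^2-\|\tilde x\|^2+\|B^{\mathrm o}\tilde x\|^2+O(\epsilon)\|x\|^2=[1+O(\epsilon)]\|x\|^2.$$

If the formula is unsatisfiable, then $|\langle Bx,y_0\rangle|=|\mathbb E_v\,\mathsf mx_v|\le3\epsilon\|x\|$.

Finally, multiply all squared norms by the number of views in Case I, or by the number of pairs $(v,v')$ in Case II. The norm of $x$ becomes the Euclidean norm, the measurements carry rational weights, and $\|y_0\|_2\ge1$. $\square$

## B Proofs of Theorems 3–5

Let $1/\epsilon$ be a sufficiently large integer, and take $H,B,y_0$ from Proposition 1 for an unambiguous formula. Given an integer $\Delta\ge1$, set

$$n_0:=|\mathcal V|+N,\quad\vartheta:=\frac\epsilon{n_0},\quad L:=\frac{64}{\vartheta^6},\quad b:=\frac\Delta{\epsilon^2},\quad\tau:=\frac1L,\quad\kappa:=b\sqrt L.$$

Identify $W:=\mathcal V\times[L]\times[b]$ with a subset of $[n]$, and let $a(i)$ be the first coordinate of $i\in W$. We define the following sets of pairs.

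- For $a\in\mathcal V$, the set $\Omega^a\subset W\times W$ consists of the pairs whose first coordinates both equal $a$ and whose second coordinates coincide. Thus, $|\Omega^a|=\kappa^2$.
- The set $\Omega^H$ consists of the pairs $(i,j)\in W\times W$ such that $a(i)$ and $a(j)$ are adjacent in $H$.
- The set $\Omega_0$ is any symmetric set, disjoint from $W\times W$, in which each $i\in W$ has at most $\Delta$ neighbors.

Let $\Omega_1:=\Omega^H\cup\bigcup_a\Omega^a$ and $\Omega:=\Omega_0\cup\Omega_1$. For $x\in\mathbb R^{\mathcal V}$, define symmetric matrices $\mathcal Ux$, $\mathcal Tx$ and $C$, supported on $\Omega$, as follows.

| Entry $(i,j)$ | $\mathcal Ux$ | $\mathcal Tx$ | $C$ |
|---|---|---|---|
| In $\Omega^a$ | $x_a/\kappa$ | $0$ | $0$ |
| In $\Omega^H$ | $0$ | $\dfrac{\tau(x_{a(i)}+x_{a(j)})}{(1+\tau)\kappa}$ | $\dfrac{\tau^2(1-\tau)}{1+\tau}$ |
| In $\Omega_0$, $i\in W$ | $0$ | $\dfrac{x_{a(i)}}{(1+\tau)\kappa}$ | $\dfrac\tau{1+\tau}$ |
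| In $\Omega_0$, $i,j\notin W$ | $0$ | $0$ | $1$ |

The map $\mathcal U$ is an isometry. Counting entries gives

$$\|\mathcal Tx\|_F^2\le\big(4n_0L\tau^2+2\Delta/b\big)\|x\|_2^2\le3\epsilon^2\|x\|_2^2. \tag{12}$$

Writing $x=\mathcal U^*K$, we define the instance by

$$\mathcal A(K_\Omega):=\big(Bx,\ K_\Omega-\mathcal Ux-\mathcal Tx\big),\qquad y:=\big(\kappa[(1-\tau^2)y_0+\tau^2B\mathbf 1],\ C\big).$$

The next lemma shows that low-rank matrices give nearly thin vectors.

**Lemma 4.** *If $\operatorname{rank}(K)\le s$ and $\|K_\Omega\|_F=1$, then $\mathcal U^*K=x'+x''$, where $x'$ is $s$-thin, $\|x'\|_2\le1$ and $\|x''\|_1\le\epsilon$.*

*Proof.* Let $x=\mathcal U^*K$, and let $x'$ keep the entries with $|x_a|>\vartheta$. The norm bounds are immediate, so it remains to prove that $x'$ is thin.

Partition the $W\times W$ submatrix of $K$ into $b\times b$ blocks indexed by $\mathcal V\times[L]$. Let $\bar K$ be the matrix of block sums divided by $b$. It has rank at most $s$, and each entry is bounded by the Frobenius norm of its block. Hence, the squares of its diagonal entries and of its entries over edges of $H$ sum to at most one. Moreover,

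$$x_a=L^{-1/2}\sum_{j\in[L]}\bar K_{(a,j),(a,j)}.$$

Let $Z_a:=\{j:|\bar K_{(a,j),(a,j)}|\ge\vartheta/(2\sqrt L)\}$. The Cauchy–Schwarz inequality gives $|x_a|\le\vartheta/2+\sqrt{|Z_a|/L}$. Therefore, $|Z_a|>\vartheta^2L/4$ on the support of $x'$.

Suppose that this support contains a clique with $s+1$ vertices. For each vertex $a$ of the clique, choose $j_a\in Z_a$ independently, and consider the principal submatrix of $\bar K$ on the indices $(a,j_a)$. The expected squared Frobenius norm of its off-diagonal part is less than

$$\frac{16}{\vartheta^4L^2}=\frac{\vartheta^2}{4L}.$$

All of its diagonal entries have magnitude at least $\vartheta/(2\sqrt L)$. For some choice of the indices, the submatrix is therefore invertible. This contradicts $\operatorname{rank}(\bar K)\le s$. $\square$

**Lemma 5.** *The instance has the following properties:*

1. *The operator $\mathcal A$ satisfies the $(O(\epsilon),\Omega)$-RIP$_s$ condition;*
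2. *If the formula is satisfiable, then $y=\mathcal A((zz^T)_\Omega)$ for a vector $z\in\{\tau,1\}^n$ that equals one outside $W$ and does not depend on $\Omega_0$;*
3. *Otherwise, $f(K)>0$ whenever $\operatorname{rank}(K)\le s$. If $n\le|W|+1$, then $f(K)\ge[1-O(\epsilon^2)]f(0)$ for all such $K$.*

*Proof.* Let $\operatorname{rank}(K)\le s$, $\|K_\Omega\|_F=1$ and $x=\mathcal U^*K$. Standard basis vectors are thin, so every column of $B$ has norm at most two. Lemma 4 and Proposition 1 then give

$$\|Bx\|_2^2=\|x\|_2^2+O(\epsilon).$$

Since $\|K_\Omega-\mathcal Ux\|_F^2=1-\|x\|_2^2$, part 1 follows from (12).

For part 2, let $z_i=\tau$ if $i\in W$ and $x^*_{a(i)}=0$, and let $z_i=1$ otherwise. Then

$$\mathcal U^*(zz^T)=\kappa[(1-\tau^2)x^*+\tau^2\mathbf 1],$$

which verifies the first block of $y$. Since $x^*$ is supported on an independent set, at least one of $z_i,z_j$ equals $\tau$ for $(i,j)\in\Omega^H$. The second block follows from the identities

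$$z_iz_j=\frac{\tau(z_i^2+z_j^2)+\tau^2(1-\tau)}{1+\tau}\quad\text{on }\Omega^H,\qquad z_i=\frac{z_i^2+\tau}{1+\tau}.$$

For part 3, first assume that $n\le|W|+1$. Then

$$\|C\|_F\le\tau^2|W|+1\le\epsilon\kappa,\qquad\tau^2\|B\mathbf 1-y_0\|_2\le\tau^2(2n_0+\|y_0\|_2)\le\epsilon\|y_0\|_2.$$

Thus, $y$ is within $2\epsilon\kappa\|y_0\|_2$ of $(\kappa y_0,0)$, and $y\ne0$. Lemma 4 and part 3 of Proposition 1 give

$$|\langle B\,\mathcal U^*K,y_0\rangle|\le3\epsilon\|K_\Omega\|_F\|y_0\|_2.$$

Combining these bounds with part 1, we have

$$|\langle\mathcal A(K_\Omega),y\rangle|\le O(\epsilon)\|\mathcal A(K_\Omega)\|_2\|y\|_2.$$

It follows that $f(K)\ge[1-O(\epsilon^2)]f(0)>0$.

For general $n$, omit from $f$ the squares indexed by $\Omega_0$. What remains is the loss of the instance with $n=|W|$, evaluated at the $W\times W$ submatrix of $K$. We have just shown that this is positive. $\square$

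*Proof of Theorem 3.* Take $n=|W|+1$ and $\Delta=1$. Let $\Omega_0$ consist of the row and the column of the one index outside $W$. The graph is connected and has all self-loops. In the satisfiable case, $\mathcal V\neq\emptyset$, so $\tau=1/L\ge1/n$. Parts 1–3 follow from Lemma 5 when $\epsilon$ is a sufficiently small multiple of $\delta$.

In the satisfiable case, a matrix $\hat M$ of rank at most $s-1$ that satisfies (2) has

$$f(\hat M)\le\frac{(1+\delta)(1-3\delta)}{1-\delta}f(0)<(1-\delta)f(0).$$

In the unsatisfiable case, no matrix of rank at most $s$ has such a small loss. Running the assumed algorithm with a time limit and checking its output therefore decides unambiguous satisfiability with one-sided error. By [24], $\mathrm{NP}=\mathrm{RP}$. $\square$

*Proof of Theorem 4.* Fix $\epsilon$ as above. The quantities $n_0$ and $L$ do not depend on $\Delta$. Choose

$$n:=(n_0L)^{\lceil1/\beta\rceil}=\operatorname{poly}(N),\qquad\Delta:=\lceil6np\rceil.$$

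With constants depending on $\epsilon$, we have $|W|=O(n^{1+\beta}p)=O(n^{1/3})$. Hence,

$$|\Omega_1|\le|W|^2=O(n^{2/3}),\qquad\mu\le\frac n{n-|W|}=1+o(1).$$

Now draw $\Omega_0$. It meets $W\times W$ with probability at most

$$p|W|^2=O(n^{2+2\beta}p^3)=O(n^{-\beta}).$$

By the Chernoff bound, some degree exceeds $\Delta$ with probability at most $n2^{-6np}=o(1)$. We reject if either event occurs. Otherwise, we construct the instance, run the assumed algorithm with a time limit, and accept if it returns a rank-one matrix with zero loss.

Neither $z$ nor $\Omega_1$ depends on $\Omega_0$. By Lemma 5, a satisfiable formula is accepted with probability bounded away from zero, and an unsatisfiable formula is never accepted. By [24], $\mathrm{NP}=\mathrm{RP}$. $\square$

*Proof of Theorem 5.* Repeat the proof of Theorem 3 using the second time bound in Proposition 1. Take both $1/\epsilon$ and the order equal to $2^{\lceil(\log N)^c\rceil}$, where $c$ is a large constant. The running time and $n$ are at most $\exp[(\log N)^{c+c_1}]$ for an absolute constant $c_1$.

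Choose $c$ so that $a(c+c_1)<c$. Then $(\log n)^a=o((\log N)^c)$, so the instance has the required constant and order for large $N$. The assumed algorithm would decide unambiguous satisfiability in randomized quasi-polynomial time with one-sided error. The conclusion follows from [24]. $\square$

## C Proof of Theorem 6

For $(X,Q)\in\mathcal C$, define

$$\mathcal E(X,Q)^2:=\sum_{(i,j)\in\Omega}\big[Q_{ij}-2M^*_{ij}X_{ij}+(M^*_{ij})^2\big].$$

Taking $\lambda=X_{ij}$ in (3) gives $Q_{ij}\ge X_{ij}^2$. Therefore, $\|(X-M^*)_\Omega\|_F\le\mathcal E(X,Q)$. Although $X$ may have full rank, its error is an average of low-rank matrices with controlled norms.

**Lemma 6.** *For every $(X,Q)\in\mathcal C$, there is a random matrix $K$, whose columns lie in the span of $z$ and $k$ other vectors, such that*

$$\mathbb EK=X-M^*,\qquad\mathbb E\|K_\Omega\|_F^2\le\Gamma\,\mathcal E(X,Q)^2.$$

*Proof.* Let $g_1,\dots,g_k$ be independent standard Gaussian vectors, and set

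$$K_{ij}:=\frac1k\sum_{\ell=1}^k\langle g_\ell,a_i-z_iz_jb_j\rangle\langle g_\ell,a_j\rangle.$$

Every column is a combination of $z$ and the $k$ vectors $(\langle g_\ell,a_i\rangle)_{i\in[n]}$. Since $\langle a_j,b_j\rangle=1$, the mean is $X-M^*$. We also have

$$\operatorname{Var}\big(\langle g_\ell,u\rangle\langle g_\ell,u'\rangle\big)=\|u\|_2^2\|u'\|_2^2+\langle u,u'\rangle^2\le2\|u\|_2^2\|u'\|_2^2.$$

Using (3) with $\lambda=M^*_{ij}$ and summing over $\Omega$, we obtain

$$\mathbb E\|K_\Omega\|_F^2\le\|(X-M^*)_\Omega\|_F^2+\frac{2R^2}k\mathcal E(X,Q)^2\le\Gamma\,\mathcal E(X,Q)^2.\qquad\square$$

*Proof of Theorem 6.* Let $D^t:=(X^t-M^*)_\Omega$. For $t\ge1$, let $\mathcal E_t:=\mathcal E(X^t,Q^t)$ and take independent matrices $K^t$ from Lemma 6. For $t=0$, set $\mathcal E_0:=\|M^*_\Omega\|_F$ and $K^0:=-M^*$.

Every linear combination of $K^t$ and $K^{t+1}$ has rank at most $2k+1$. Applying the polarization identity to the $\Omega$-RIP condition and taking expectations gives

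$$|\langle D^t-\mathcal A^*\mathcal AD^t,D^{t+1}\rangle|\le\delta\Gamma\mathcal E_t\mathcal E_{t+1},\qquad\|\mathcal AD^{t+1}\|_2\le\sqrt{(1+\delta)\Gamma}\,\mathcal E_{t+1}.$$

The choice $a_i=z_i$, $b_i=1/z_i$ and $Q_{ij}=(M^*_{ij})^2$ is feasible, since $(z_i-\lambda/z_j)^2\le(z_iz_j-\lambda)^2$. Comparing its objective value with that of $(X^{t+1},Q^{t+1})$ yields

$$\mathcal E_{t+1}^2\le2\langle Y^t-M^*_\Omega,D^{t+1}\rangle=2\langle D^t-\mathcal A^*\mathcal AD^t,D^{t+1}\rangle+2\langle w,\mathcal AD^{t+1}\rangle.$$

Since $\delta\Gamma\le1/4$ and $\delta\le1/4$, we conclude that

$$\mathcal E_{t+1}\le\tfrac12\mathcal E_t+\sqrt{5\Gamma}\,\|w\|_2.$$

Iterating this inequality and using $\|D^t\|_F\le\mathcal E_t$ proves the theorem. $\square$

**Remark 1.** A feasible solution with additive objective error $\zeta$ adds at most $\sqrt\zeta$ to the last recursion, so the semi-definite programs need only be solved approximately. If the graph is connected and non-bipartite, each entry of $M^*$ is an alternating product and quotient of entries of $M^*_\Omega$ along an odd walk of length $O(n)$. These entries have magnitudes in $[1,R^2]$, so Theorem 6 also gives polynomial-time recovery of the whole matrix to any prescribed accuracy in the noiseless case.
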